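\documentclass[a4paper,10pt]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Robust dimension of the Lisbon voting rules]{Robust dimension of the Lisbon voting rules: the limits for any number of member states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the populations of 2014, the voting system of the Council of the European Union has dimension 8, and a dimension of at least 7 is known to survive small population changes. We determine how much dimension can survive if the number of states and their populations are arbitrary. The largest lower bound that holds under all changes of the relative populations by at most $\eps$ in the $1$-norm is $1.3/\eps+O(1)$. The largest that a fixed list of losing coalitions can certify is $0.65/\eps+O(1)$. If a blocking minority needs a fixed number $b\ge 4$ of states, the first quantity has order $\eps^{-(b^2-5b+8)/4}$ up to logarithmic factors, and the second has order $\eps^{-(b-3)}$. If the population quota is perturbed instead of the populations, the order is $\eps^{-2^{b-4}}$.
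\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}
\noindent
The rule by which a committee turns individual approvals into a joint decision is called a \emph{simple game}. It is a \emph{weighted game} if it amounts to comparing the total weight of the supporters with a quota. Every simple game can be expressed by requiring several such comparisons to succeed at once, and the least number that will do is its \emph{dimension} \cite{TZ93}.

The largest part of the recent work on dimensions of real institutions concerns the Council of the European Union. Under the Treaty of Lisbon, a proposal needs 55\% of the member states and 65\% of the population, but passes regardless if fewer than four states oppose it. The preceding Nice rules had dimension 3 \cite{Freixas}. Kurz and Napel \cite{KN} showed that the Lisbon rules have a dimension between $7$ and $13\,368$ for the populations of 2014. Chen, Cheung and Ng \cite{CCN} lowered the upper bound to $24$, and Kober and Weltge \cite{KW} raised the lower bound to $8$. Ley, Merkert and Strautz \cite{LMS} have now proved that the dimension is $8$, both for these data and for three later years.

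Each of these numbers belongs to one census. Kurz and Napel therefore also proved \emph{robust} bounds, and called for more results of this kind. The dimension stays at least $7$ if the vector of relative populations moves by up to $0.68\%$ in the $1$-norm, and at least $3$ if it moves by up to $2.19\%$.\footnote{We quote the figures of the corrected arXiv version of \cite{KN}.} Both proofs exhibit one list of losing coalitions that works for all nearby populations. This raises two questions. How large can a dimension be that withstands all changes of size $\eps$? And is anything lost by insisting on a fixed list? The known constructions of games with large dimension, such as \cite{OS,Kurz}, measure growth against the number of players and do not address these questions.

We answer both, allowing any number of states with any positive populations. For the Lisbon rules, the best possible $\eps$-robust lower bound is $1.3/\eps+O(1)$. So, however large a union is, some change of size at most $\eps$ brings its dimension down to this value, and there are unions for which no such change does better. Fixed lists of coalitions reach $0.65/\eps+O(1)$ and no more. They lose a factor of two.

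The loss is much greater for larger blocking minorities. Suppose that $b\ge4$ states are needed to block, where $b$ is fixed. Then fixed lists certify dimensions of order $\eps^{-(b-3)}$, whereas the robust dimension reaches the order $\eps^{-(b^2-5b+8)/4}$ and exceeds it by at most a power of $\log(1/\eps)$. If the populations are kept and the 65\% quota may move by $\eps$, the order is $\eps^{-2^{b-4}}$. Three natural readings of robustness thus give exponents that are linear, quadratic and exponential in $b$. All results are asymptotic for $\eps\to0$, and the extremal populations are artificial.

The lower bounds for general $b$ use the pairwise incompatibility argument of \cite{KN}, with coalitions that are chosen after the perturbation is known where this is permitted. The constant $1.3$ additionally uses Lov\'asz's theorem on Kneser graphs \cite{Lovasz}. For the upper bounds we construct a representation with one weighted game for each of certain small coalitions, and then perturb the data so that few of these coalitions remain.

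\section{Notation and definitions}
\noindent
We refer to \cite{TZ99} for background. A \emph{simple game} $v$ on $N=\{1,\dots,n\}$ divides the subsets of $N$, or \emph{coalitions}, into \emph{winning} and \emph{losing} ones such that $N$ wins, $\varnothing$ loses, and supersets of winning coalitions win. We write $a(S)=\sum_{i\in S}a_i$ for $a\in\mathbb{R}^N$. The game is \emph{weighted}, written $v=[q;a]$, if there are $a\ge 0$ and $q>0$ such that $S$ wins iff $a(S)\ge q$. The \emph{dimension} $\dim v$ is the least number of weighted games such that a coalition wins in $v$ iff it wins in all of them.

It is convenient to look at the opponents of a proposal. A coalition $B$ is \emph{blocking} if $N\setminus B$ is losing, and $\cB(v)$ denotes the set of blocking coalitions. A \emph{threshold family} is a non-empty set of the form $\{B: a(B)>t\}$ with $a\ge0$ and $t\ge 0$. This is the set of blocking coalitions of $[a(N)-t;a]$. We call a threshold family \emph{admissible} for $v$ if it is contained in $\cB(v)$. Then $\dim v$ is the least number of admissible families that cover $\cB(v)$. Note that
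\[
  \{B\supseteq K : a(B\setminus K)>t\}
\]
is a threshold family or empty for each $K\subseteq N$, as one sees by giving the members of $K$ a large common weight. Empty families will be discarded tacitly.

Two blocking coalitions are \emph{incompatible} if no admissible family contains both. The usual 2-trade argument reads as follows.

\begin{observation}[cf.~{\cite[Sec.~4]{KN}}]
\label{obs_trade}
Let $B,B'$ be blocking and $X,X'$ be non-blocking. If each player occurs in $B,B'$ as often as in $X,X'$, then $B$ and $B'$ are incompatible.
\end{observation}

Indeed, an admissible family containing both would give $2t<a(B)+a(B')=a(X)+a(X')\le 2t$.

\section{Lisbon voting rules and robustness}
\noindent
Fix an integer $b\ge4$, the size of a blocking minority, and let $n\ge b$. A \emph{population vector} $p\in\mathbb{R}^N$ has positive entries with sum $1$. For $0<\beta<1$ put
\[
  v(p,\beta)=\big([0.55n;1,\dots,1]\wedge[1-\beta;p]\big)\vee[n-b+1;1,\dots,1],
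\]
where $\wedge$ and $\vee$ denote intersection and union of the sets of winning coalitions. We abbreviate $v(p)=v(p,0.35)$. The Treaty of Lisbon prescribes $v(p)$ with $b=4$. A coalition $B$ is blocking in $v(p,\beta)$ iff
\[
  |B|\ge b\quad\text{and}\quad\big(\,|B|>0.45n\ \text{ or }\ p(B)>\beta\,\big).
\]
The blocking coalitions with $|B|>0.45n$ form one admissible family. So the task is to cover
\[
  \cB'=\{B:|B|\ge b,\ p(B)>\beta\}.
\]

Let $U_\eps(p)$ be the set of population vectors $p'$ on $N$ with $\Vert p-p'\Vert_1\le\eps$. In passing from $p$ to $p'$, the total gain of the growing states equals the total loss of the shrinking ones, and both are at most $\eps/2$. In particular,
\begin{equation}
\label{eq_half}
  |p'(B)-p(B)|\le\eps/2\qquad\text{for all }B\subseteq N.
\end{equation}

\begin{definition}
\label{def_robust}
With suprema taken over all $n\ge b$ and all population vectors $p$, let
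\[
  P_b(\eps)=\sup_{n,p}\ \min_{p'\in U_\eps(p)}\dim v(p')
  \qquad\text{and}\qquad
  Q_b(\eps)=\sup_{n,p}\ \min_{|\beta-0.35|\le\eps}\dim v(p,\beta).
\]
A set $\mathcal{A}$ of coalitions is an \emph{$\eps$-robust certificate for dimension $k$} at $p$ if, for every $p'\in U_\eps(p)$, all members of $\mathcal{A}$ are blocking in $v(p')$ and at least $k$ families admissible for $v(p')$ are needed to cover $\mathcal{A}$. Let $C_b(\eps)$ be the supremum of all $k$ for which such a certificate exists for some $n$ and $p$.
\end{definition}

Clearly $C_b(\eps)\le P_b(\eps)$. Up to taking complements, the lists in \cite{KN} are robust certificates. The definition does not prescribe why $\mathcal{A}$ is hard to cover, and the reason may vary with $p'$. So upper bounds on $C_b$ also apply to hypergraph arguments like those in \cite{KW,LMS}, as long as the list is fixed.

From now on, $\eps$ is sufficiently small in terms of $b$, implied constants depend on $b$ only, and
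\[
  m=b-3,\qquad e_b=1+\sum_{t=1}^{m-1}\frac{t+1}{2}=\frac{b^2-5b+8}{4}.
\]
If a member $B$ of an $\eps$-robust certificate at $p$ has $|B|\le0.45n$, then
\begin{equation}
\label{eq_margin}
  p(B)>0.35+\eps/2,
\end{equation}
because $B$ must still block after a population of $\eps/2$ has moved from $B$ to $N\setminus B$. Table~\ref{table_exponents} shows the growth exponents that we will establish.

\begin{table}[ht]
\begin{center}
\begin{tabular}{llcccccc}
\hline
 & Exponent & $b=4$ & $5$ & $6$ & $7$ & $8$ & $9$\\
\hline
$C_b$ (fixed certificate) & $b-3$ & 1 & 2 & 3 & 4 & 5 & 6\\
$P_b$ (populations perturbed) & $(b^2-5b+8)/4$ & 1 & 2 & 3.5 & 5.5 & 8 & 11\\
$Q_b$ (quota perturbed) & $2^{b-4}$ & 1 & 2 & 4 & 8 & 16 & 32\\
\hline
\end{tabular}
\medskip
\caption{Exponents of $1/\eps$, ignoring logarithmic factors for $P_b$}
\label{table_exponents}
\end{center}
\end{table}

\section{Chains and bounding strategy}
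\noindent
Consider $v(p,\beta)$ and order the states by non-increasing population, breaking ties by index. The \emph{residual} of a coalition $K$ is $r(K)=\beta-p(K)$. We call $K=\{i_1,\dots,i_k\}$, listed in this order, a \emph{chain} if $0\le k\le b-2$ and
\begin{equation}
\label{eq_chain}
  0\le r(\{i_1,\dots,i_{j-1}\})<(b-j)\,p_{i_j}\qquad\text{for }1\le j\le k.
\end{equation}
Initial segments of chains are chains. A non-empty chain consists of its \emph{head} $i_1$, whose population exceeds $\beta/(b-1)$, and at most $m$ \emph{followers}.

The next lemma fixes the votes of a few large states and treats the others by a single inequality. Related ways of separating some players from the rest appear in \cite[Lemma~3.1]{Kurz} and \cite[Sec.~3.2]{LMS}.

\begin{lemma}
\label{lemma_cover}
To each chain $K$ one can assign a threshold family $\cF_K\subseteq\cB'$, possibly empty, which contains every $B\in\cB'$ whose longest initial segment that is a chain equals $K$. Hence $\dim v(p,\beta)$ is at most one plus the number of chains.
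\end{lemma}

\begin{proof}
Let $k=|K|$ and $r=r(K)$.

If $r\le0$, put $\cF_K=\{B\supseteq K:|B|\ge b\}$. Since populations are positive and $k<b$, these are exactly the members of $\cB'$ that contain $K$.

If $r>0$ and $k=b-2$, put $\cF_K=\{B\supseteq K:\sum_{i\in B\setminus K}\min(p_i,r)>r\}$. The inequality holds iff $|B\setminus K|\ge2$ and $p(B\setminus K)>r$. Again we obtain exactly the members of $\cB'$ that contain $K$.

If $r>0$ and $k<b-2$, let $S=\{i\notin K:(b-k-1)p_i\le r\}$ and put $\cF_K=\{B\supseteq K:p(B\cap S)>r\}$. Each such $B$ has at least $b-k$ members in $S$, so $\cF_K\subseteq\cB'$. Now let $K$ be the longest initial chain of some $B\in\cB'$. The next member of $B$ violates the right inequality in (\ref{eq_chain}), so it lies in $S$. All later members do too, and thus $B\in\cF_K$.
\end{proof}

\begin{example}
\label{ex_eu}
Let $b=4$ and take the populations of \cite[Table~1]{KN}, where 35\% of the total is about $177.596$ million. The possible heads are Germany, France, the United Kingdom and Italy. Any two of them form a chain. Spain and smaller states cannot follow even Germany, since $80.780+2\cdot46.508<177.5$. So there are $1+4+6$ chains, and the dimension is at most $12$.

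Now reduce France, the United Kingdom and Italy to $59\,198\,604$ citizens each, and assign the $13\,351\,726$ others to Malta. Germany is the only remaining head, there are five chains, and the dimension is at most $6$. Thus the radius $0.68\%$ for dimension at least $7$ in \cite{KN} cannot be raised to $5.27\%$.
\end{example}

For lower bounds we exchange one large state against two very small ones. Exchanges of this type are also used in \cite[Prop.~3.6]{Kurz}, following \cite{OS}.

\begin{lemma}
\label{lemma_clique}
Let $n\ge3(b+1)$, and let $\cK$ be a set of coalitions $K$ with $|K|=b-2$ and $p(K)>\beta$.
\begin{enumerate}
\item[(a)] Let $T_K$, $K\in\cK$, be disjoint pairs of states outside $\bigcup\cK$ such that $p\big((K\setminus\{i\})\cup T_K\cup T_{K'}\big)\le\beta$ for all $K\ne K'$ in $\cK$ and all $i\in K$. Then the coalitions $K\cup T_K$ are blocking and pairwise incompatible in $v(p,\beta)$.
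\item[(b)] Let $\sigma>0$ satisfy $p(K\setminus\{i\})\le\beta-\sigma$ for all $i\in K\in\cK$. If at least $4/\sigma+2|\cK|$ states lie outside $\bigcup\cK$, then $\dim v(p,\beta)\ge|\cK|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Clearly $K\cup T_K\in\cB'$. For $K\ne K'$ choose $i\in K\setminus K'$. The coalition $X=K'\cup\{i\}$ has only $b-1$ members. The coalition $X'=(K\setminus\{i\})\cup T_K\cup T_{K'}$ has $b+1\le0.45n$ members and population at most $\beta$. Neither blocks, so Observation~\ref{obs_trade} applies.

(b) Fewer than $4/\sigma$ states have a population above $\sigma/4$. Choose the pairs among the other states outside $\bigcup\cK$ and apply (a).
\end{proof}

\section{Bounds for arbitrary blocking minorities}
\label{sec_general}
\noindent
We begin with the constructions. In each of them, one state has slightly less than 35\% of the population.

\begin{proposition}
\label{prop_cert_lower}
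We have $C_b(\eps)\ge\binom{d}{b-3}$ with $d=\lfloor0.65/(\eps+2\eps^2)\rfloor$.
\end{proposition}

\begin{proof}
Put $\eta=\eps^2$. Give state $1$ the population $0.35+\eps/2+\eta-m(\eps+2\eta)$, and give $d$ medium states the population $\eps+2\eta$ each. The remainder is positive. Divide it equally among sufficiently many further states, each of population at most $\eta/4$. Let $\cK$ consist of all coalitions formed by state $1$ and $m$ medium states, and fix disjoint pairs $T_K$ of further states. For $i\in K$ we have
\[
 p(K)=0.35+\eps/2+\eta\qquad\text{and}\qquad p\big((K\setminus\{i\})\cup T_K\cup T_{K'}\big)\le0.35-\eps/2.
\]
By (\ref{eq_half}), Lemma~\ref{lemma_clique}(a) applies to the same coalitions for every $p'\in U_\eps(p)$.
\end{proof}

If the coalitions may depend on the perturbation, they can approach the quota much more closely than $\eps$. Each member is then chosen so as to leave a far smaller residual than its predecessor.

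\begin{proposition}
\label{prop_lower}
We have $P_b(\eps)=\Omega(\eps^{-e_b})$ and $Q_b(\eps)=\Omega(\eps^{-2^{b-4}})$.
\end{proposition}

\begin{proof}
Put $\mu=1/(32m)$ and $\delta_1=\eps$. For $1\le t<m$ let
\[
  \delta_{t+1}=2\sqrt{\eps/\mu}\;\delta_t\quad\text{in the case of }P_b,
  \qquad
  \delta_{t+1}=2\delta_t^2/\mu\quad\text{in the case of }Q_b.
\]
In both cases $\delta_{t+1}\le\delta_t/20$. The union consists of
\begin{itemize}
\item state $1$, with population $0.35-2\eps$;
\item for $1\le t<m$, a group $G_t$ with one state of population $j\delta_t^2/\mu$ for each $j=1,\dots,\lfloor4\mu/\delta_t\rfloor$;
\item a group $G_m$ of $\lfloor\mu/\delta_m\rfloor$ states of population $6\delta_m$;
\item at least $3(b+1)+4/\delta_m+2\prod_t|G_t|$ further states, which share the remainder equally.
\end{itemize}
Each group has a total population of at most $16\mu$, so the remainder is positive.

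Let $(p',\beta)$ be the perturbed data. Thus $p'\in U_\eps(p)$ and $\beta=0.35$ in the first case, while $p'=p$ and $|\beta-0.35|\le\eps$ in the second. Put $\delta_{m+1}=\delta_m$, and call $i\in G_t$ \emph{steady} if $|p_i'-p_i|\le\delta_{t+1}$. In the first case fewer than $\eps/\delta_{t+1}$ members of $G_t$ are unsteady. In the second case none is.

We build coalitions from state $1$ and one steady member of each of $G_1,\dots,G_m$, chosen in turn. Residuals refer to $(p',\beta)$. We keep the residual in $[\delta_t,4\delta_t]$ before the choice from $G_t$, which holds for $t=1$. Let $t<m$, and let $r\in[\delta_t,4\delta_t]$ be the current residual. The interval $[r-3\delta_{t+1},r-2\delta_{t+1}]$ lies in $(0,4\delta_t]$. It therefore contains $p_i$ for at least $a_t-1$ states $i\in G_t$, where $a_t=\mu\delta_{t+1}/\delta_t^2$. Each steady one leaves a residual $r-p_i'\in[\delta_{t+1},4\delta_{t+1}]$. In the first case $\eps/\delta_{t+1}=a_t/4$ and $a_t\ge2\sqrt{\mu/\eps}\ge4$. In the second case $a_t=2$. Either way, there are at least $a_t/2$ choices. Finally, we take any of the at least $\mu/(2\delta_m)$ steady members of $G_m$.

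Let $\cK$ be the set of coalitions so obtained, and let $K\in\cK$. The last member of $K$ has a population in $[5\delta_m,7\delta_m]$, so $\beta<p'(K)\le\beta+6\delta_m$. Removing it leaves at most $\beta-\delta_m$. So does removing state $1$, or the member from $G_t$ with $t<m$, whose population is at least $\delta_t-4\delta_{t+1}\ge16\delta_m$. Lemma~\ref{lemma_clique}(b) with $\sigma=\delta_m$ yields
\[
  \dim v(p',\beta)\ge|\cK|\ge\frac{\mu}{2\delta_m}\prod_{t=1}^{m-1}\frac{\mu\delta_{t+1}}{2\delta_t^2}
  =\frac{(\mu/2)^m}{\eps\,\delta_1\cdots\delta_{m-1}}.
\]
We have $\delta_t=\Theta(\eps^{(t+1)/2})$ in the first case and $\delta_t=\Theta(\eps^{2^{t-1}})$ in the second. The exponents of $1/\eps$ on the right are therefore $e_b$ and $2^{m-1}$, respectively.
\end{proof}

We now show that none of the three exponents can be increased.

\begin{proposition}
\label{prop_cert_upper}
We have $C_b(\eps)=O(\eps^{-(b-3)})$.
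\end{proposition}

\begin{proof}
We cover a given $\eps$-robust certificate at $p$ by families admissible for $v(p)$. Call state $i$ \emph{heavy} if $p_i>\eps/(2b)$, and let $S$ be the set of all other states. There are $O(1)$ heads and fewer than $2b/\eps$ heavy states, hence $O(\eps^{-m})$ chains of heavy states. For each such chain $K$ we use $\cF_K$ and, if $r(K)\ge0$, also
\[
  \mathcal{G}_K=\{B\supseteq K:p(B\cap S)>r(K)+\eps/2\}.
\]
Each $B\in\mathcal{G}_K$ has population above $0.35$ and more than $b$ members in $S$, so it is blocking.

One more family covers the coalitions with more than $0.45n$ members. Let $B$ be any other member of the certificate, and let $K$ be its longest initial segment that is a chain of heavy states. If no longer initial segment is a chain, then $B\in\cF_K$. Otherwise $r(K)\ge0$ and $B\setminus K\subseteq S$, and (\ref{eq_margin}) gives $B\in\mathcal{G}_K$.
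\end{proof}

The remaining two bounds rely on the fact that a random threshold is unlikely to lie very close to any of a few given numbers. This device is familiar from smoothed analysis; see, e.g., \cite{BV}.

\begin{proposition}
\label{prop_quota_upper}
We have $Q_b(\eps)=O(\eps^{-2^{b-4}})$.
\end{proposition}

\begin{proof}
Fix $p$ and choose $\beta$ uniformly from $[0.35-\eps,0.35+\eps]$. Put $\delta_0=0.3/b$ and $\delta_{t+1}=\eps\delta_0\cdots\delta_t/b^2$. Then $\delta_1=\Theta(\eps)$, and $\delta_{t+1}=\delta_t^2$ for $t\ge1$. The set $H_t=\{i:p_i>\delta_t\}$ has fewer than $1/\delta_t$ members, and $H_0$ contains all heads.

Call $\beta$ \emph{bad} if $0\le\beta-p_{i_0}-\dots-p_{i_t}<b\delta_{t+1}$ for some $0\le t\le m-2$ and some $(i_0,\dots,i_t)\in H_0\times\dots\times H_t$. For each $t$ this has probability at most $b\delta_{t+1}/(2\eps\delta_0\cdots\delta_t)=1/(2b)$. So $\beta$ is bad with probability less than $1/2$. If it is not bad, then (\ref{eq_chain}) and induction show that the $j$th follower of any chain lies in $H_j$, for $j\le m-1$. The number of chains with exactly $t\ge1$ followers is then at most the number $X_t$ of tuples $(i_0,\dots,i_t)\in H_0\times\dots\times H_{t-1}\times N$ with
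\[
  0\le\beta-p_{i_0}-\dots-p_{i_{t-1}}<b\,p_{i_t}.
\]
Each tuple satisfies this with probability at most $bp_{i_t}/(2\eps)$. Since the populations sum to $1$,
\[
  \E X_t\le\frac{b}{2\eps\delta_0\cdots\delta_{t-1}}=\frac1{2b\delta_t}.
\]
By Markov's inequality, $X_1+\dots+X_m\ge1/\delta_m$ has probability less than $1/2$. So there is a $\beta$ for which Lemma~\ref{lemma_cover} gives $\dim v(p,\beta)\le2+1/\delta_0+1/\delta_m=O(\eps^{-2^{m-1}})$.
\end{proof}

In this proof the smallest possible residual is squared with each follower. If we may change the populations, we can do better by rounding them so that many residuals coincide. Then the smallest residual shrinks only by a factor of about $\sqrt\eps$ per follower. Rounding affects the total population and hence the threshold, which we control by the following lemma. Powers of two may have negative exponents, and a multiple is always an integer multiple.

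\begin{lemma}
\label{lemma_round}
Let $M=2^L$ with $L\in\mathbb{N}$, and let $U$ be a power of two. Let finitely many reals $x_i$ and powers of two $u_i\in[U/M,U]$ be given. Then there are $u_i'\in\{u_i,U\}$ and multiples $y_i$ of $u_i'$ such that
\[
 |y_i-x_i|\le2u_i',\qquad \sum_i u_i'\le\sum_i u_i+LMU,\qquad \sum_i y_i\in U\Z,\qquad\Big|\sum_i(y_i-x_i)\Big|\le2U.
\]
\end{lemma}

\begin{proof}
Put $u_i'=U$ if the value $u_i$ occurs fewer than $M$ times, and $u_i'=u_i$ otherwise. There are only $L$ possible values below $U$, which gives the second assertion. Round the $x_i$ in turn to an adjacent multiple of $u_i'$, downwards if the accumulated error is non-negative and upwards otherwise. The accumulated error stays in $[-U,U]$, and the sum of the results is a multiple of $u=\min_i u_i'$. If $u<U$, then at least $M\ge U/u$ indices have $u_i'=u$. Adding $u$ to fewer than $U/u$ of these results makes the sum a multiple of $U$.
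\end{proof}

The rounding unit of a state will depend on how close it can bring a chain to the threshold. Coarse units are expensive, but they are rarely needed because the threshold is in a random position relative to the grids. This is in the spirit of the shifting technique of \cite{HM}.

\begin{proposition}
\label{prop_pop_upper}
We have $P_b(\eps)=O\big(\eps^{-e_b}(\log(1/\eps))^{e_b+b-4}\big)$.
\end{proposition}

\begin{proof}
Put $s=5^m2^{10b}$ and $c=1/(64bms)$. Let $M=2^L$ be sufficiently large in terms of $b$, and put $\delta_t=M^{-(t+1)}$ for $t\ge1$. We show that for every $p$ there is a population vector $p'$ with
\begin{equation}
\label{eq_goal}
  \Vert p-p'\Vert_1=O(L/M^2)\qquad\text{and}\qquad\dim v(p')=O\big(L^{m-1}M^{2e_b}\big).
\end{equation}
A suitable choice of $M^2=\Theta(\eps^{-1}\log(1/\eps))$ then proves the proposition. We construct positive weights $w$ and put $p'=w/w(N)$. Note that $\Vert p-p'\Vert_1\le2\Vert p-w\Vert_1$.

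\smallskip
\emph{Step 1: giants, levels and thresholds.}
Call state $i$ a \emph{giant} if $p_i>1/(10b)$. There are fewer than $10b$ giants. If there is none, the only chain of $v(p)$ is empty and we may take $p'=p$. Otherwise fix a giant $z$ and choose $\xi$ uniformly from $[0,\delta_1]$. Put $w_z=p_z+\delta_1+\xi$, and $w_i=p_i+\delta_1$ for the other giants.

The \emph{level} of a non-giant $i$ is the least $t\in\{1,\dots,m-1\}$ with $p_i\ge c\delta_t$. If there is no such $t$, then $i$ has no level and we put $w_i=p_i$. At most $1/(c\delta_t)$ states have level at most $t$. In Step~2 we round the populations of level $t$ by Lemma~\ref{lemma_round} with $U=\delta_{t+1}$. Whatever units are used, the total weight of this level is one of at most five numbers that do not depend on $\xi$. Hence $w(N)-\xi$ will lie in a fixed set $\mathcal{Y}$ with $|\mathcal{Y}|\le5^m$.

Let $\mathcal{T}$ be the list of the random variables
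\[
  \theta=0.35\,(Y+\xi)-w(G),
\]
indexed by $Y\in\mathcal{Y}$ and sets $G$ of giants. It has at most $s$ entries and is defined before any rounding takes place. The coefficient of $\xi$ is $0.35$ or $-0.65$. So each $\theta$ is uniform on an interval of length at least $\delta_1/3$. For every interval $J$, real $a$, $y>0$ and $0<\ell\le\delta_1$ it follows that
\begin{equation}
\label{eq_prob}
  \Pr[\theta\in J]\le3|J|/\delta_1\qquad\text{and}\qquad\Pr[\dist(\theta-a,\ell\Z)\le y]\le8y/\ell.
\end{equation}
By the choice of $c$, the event
\begin{equation}
\label{eq_gap}
  \dist(\theta,\delta_t\Z)>2bc\,\delta_t\qquad\text{for all }\theta\in\mathcal{T}\text{ and }1\le t\le m-1
\end{equation}
fails with probability at most $16bcms=1/4$.

\smallskip
\emph{Step 2: rounding.}
For $h>0$ let $\varphi_t(h)$ be the largest power of two not exceeding $\min(\delta_t,\delta_t^2/h)$, and put $\varphi_t(0)=\delta_t$. This function is non-increasing, and it equals $\delta_t$ on $[0,\delta_t]$. For a state $i$ of level $t$ define
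\[
  \ell_i=\varphi_t(2bp_i),\qquad
  g_i=\min_{\theta\in\mathcal{T}}\dist(\theta-p_i,\ell_i\Z),\qquad
  u_i=\varphi_{t+1}(g_i/3).
\]
Since $g_i\le\delta_t$, we have $\delta_{t+2}\le u_i\le\delta_{t+1}$. Obtain the weights $w_i$ of level $t$ by applying Lemma~\ref{lemma_round} to these $p_i$ and $u_i$ with $U=\delta_{t+1}$. For a state $i$ of level $t$ this ensures:
\begin{itemize}
\item $w_i$ is a multiple of $u_i$, and hence of $\delta_{t+2}$;
\item $|w_i-p_i|\le2\delta_{t+1}\le p_i/2$;
\item $w_i$ lies in a set $W_i$ of at most $5(L+1)$ numbers that does not depend on $\xi$.
\end{itemize}
For the last point, note that there are $L+1$ possible units $u_i'$ and at most five multiples of each within $2u_i'$ of $p_i$.

If $u_i=u$, then $g_i\le3\delta_{t+1}^2/u$. By (\ref{eq_prob}) this has probability at most $24s\delta_{t+1}^2/(u\ell_i)$. Moreover, $p_i\ge c\delta_t$ implies $1/\ell_i=O(p_i/\delta_t^2)$. Summing over the $L+1$ values of $u$, we get
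\[
  \E u_i\le24s(L+1)\,\delta_{t+1}^2/\ell_i=O(Lp_i/M^2).
\]
The giants contribute $O(\delta_1)$ to $\Vert p-w\Vert_1$. The term $LMU$ in Lemma~\ref{lemma_round} is at most $L\delta_1$ for each level. Therefore
\begin{equation}
\label{eq_cost}
  \E\Vert p-w\Vert_1=O(L/M^2).
\end{equation}

\smallskip
\emph{Step 3: the structure of chains.}
We always have $w(N)=1+O(\delta_1)$. Every giant has a larger weight than every non-giant. A non-giant has $w_i\le0.2/b$ and cannot be a head. So a non-empty chain of $v(p')$ consists of a non-empty set $G$ of giants, followed by non-giants $i_1,\dots,i_k$ with $k\le m$. The number $\theta=0.35\,w(N)-w(G)$ occurs in $\mathcal{T}$. With $x_t=w_{i_1}+\dots+w_{i_t}$, condition (\ref{eq_chain}) gives
\begin{equation}
\label{eq_follow}
  0\le\theta-x_{t-1}<2b\,p_{i_t}\qquad\text{for }1\le t\le k.
\end{equation}
Assume (\ref{eq_gap}). We claim that for $1\le t\le\min(k,m-1)$
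\[
  (\mathrm{A}_t)\quad x_{t-1}\text{ is a multiple of }\varphi_t(\theta-x_{t-1}),
  \qquad\qquad
  (\mathrm{B}_t)\quad i_t\text{ has level at most }t.
\]
Statement $(\mathrm{A}_1)$ holds because $x_0=0$.

Suppose that $(\mathrm{A}_t)$ holds. If $\theta-x_{t-1}\le\delta_t$, then $x_{t-1}\in\delta_t\Z$, and (\ref{eq_gap}) gives $\theta-x_{t-1}>2bc\delta_t$. If $\theta-x_{t-1}>\delta_t$, the same inequality follows from $2bc\le1$. Now (\ref{eq_follow}) yields $p_{i_t}>c\delta_t$, which proves $(\mathrm{B}_t)$.

Next let $t<\min(k,m-1)$, and suppose that $(\mathrm{A}_t)$ and $(\mathrm{B}_1),\dots,(\mathrm{B}_t)$ hold. Write $i=i_t$. Weights of level below $t$ are multiples of $\delta_{t+1}$, so $x_{t-1}\in\delta_{t+1}\Z$. If $i$ also has level below $t$, then $x_t\in\delta_{t+1}\Z$, and $(\mathrm{A}_{t+1})$ follows.

Otherwise $i$ has level $t$, and $x_t$ is a multiple of $u_i$. It suffices to show $\varphi_{t+1}(\theta-x_t)\le u_i$, since both sides are powers of two. This is clear if $g_i\le3\delta_{t+1}$, for then $u_i=\delta_{t+1}$. So let $g_i>3\delta_{t+1}$. By (\ref{eq_follow}) we have $\varphi_t(\theta-x_{t-1})\ge\ell_i$. Hence $(\mathrm{A}_t)$ gives $x_{t-1}\in\ell_i\Z$, and so $|\theta-x_{t-1}-p_i|\ge g_i$. As $\theta-x_t\ge0$, we obtain
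\[
  \theta-x_t\ge g_i-|w_i-p_i|\ge g_i-2\delta_{t+1}\ge g_i/3.
\]
Thus $\varphi_{t+1}(\theta-x_t)\le\varphi_{t+1}(g_i/3)=u_i$, and the claim is proved.

\smallskip
\emph{Step 4: counting.}
For $1\le k\le m$ let $X_k$ count the choices of an entry $\theta$ of $\mathcal{T}$, of states $i_j$ of level at most $j$ and numbers $y_j\in W_{i_j}$ for $1\le j<k$, and of a state $i_k\in N$, such that
\[
  0\le\theta-y_1-\dots-y_{k-1}<2b\,p_{i_k}.
\]
If (\ref{eq_gap}) holds, Step~3 shows that $v(p')$ has at most $X_k$ chains with exactly $k$ non-giants. The range of the choices does not depend on $\xi$. Each choice satisfies the inequalities with probability at most $6bp_{i_k}/\delta_1$ by (\ref{eq_prob}). Hence
\[
  \E X_k\le\frac{6bs}{\delta_1}\prod_{j=1}^{k-1}\frac{5(L+1)}{c\delta_j}=O\big(L^{m-1}M^{2e_b}\big).
\]
By Markov's inequality, each of $\Vert p-w\Vert_1$ and $X_1+\dots+X_m$ exceeds four times its expectation with probability at most $1/4$. So there is a $\xi$ for which neither does and (\ref{eq_gap}) holds. At most $2^{10b}$ chains contain no non-giant. Thus (\ref{eq_cost}) and Lemma~\ref{lemma_cover} give (\ref{eq_goal}).
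\end{proof}

Propositions~\ref{prop_cert_lower}--\ref{prop_pop_upper} together give:

\begin{corollary}
\label{cor_exponents}
For every fixed $b\ge4$ and $\eps\to0$,
\[
  C_b(\eps)=\Theta\big(\eps^{-(b-3)}\big),\qquad
  P_b(\eps)=\eps^{-(b^2-5b+8)/4+o(1)},\qquad
  Q_b(\eps)=\Theta\big(\eps^{-2^{b-4}}\big).
\]
The three exponents are distinct for $b\ge6$.
\end{corollary}

\section{Bounds for a blocking minority of four}
\label{sec_four}
\noindent
For the treaty's value $b=4$ we can determine $P_b$ and $C_b$ up to additive constants. The lower bound on $P_4$ uses blocking coalitions in which very small states can have a total population of order $\eps$. Disjoint sets of such states for all coalitions would use up a constant share of the population. We therefore draw them from a common pool of size $3\eps$ and apply Lov\'asz's theorem \cite{Lovasz}: \emph{if $\nu\ge 2k$ and the $k$-subsets of a $\nu$-set are colored with at most $\nu-2k+1$ colors, then two disjoint $k$-subsets have the same color.}

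\begin{proposition}
\label{prop_four_lower}
We have $P_4(\eps)\ge\big\lfloor(1.3-6\eps)/(\eps+4\eps^2)\big\rfloor-1$.
\end{proposition}

\begin{proof}
Put $\eta=\eps^2$, $d=\lfloor(0.65-3\eps)/(\eps/2+2\eta)\rfloor$, $k=d^3$, $\tau=\eta/(4k)$ and $D=\lceil6/\tau\rceil$. State $1$ has population $0.35-\eps/2-\eta$. There are $d$ medium states of population $\eps/2+2\eta$ and $D$ small states of population $3\eps/D$. The positive remainder is shared by $2D+3$ further states, so that $D+1\le0.45n$.

Let $p'\in U_\eps(p)$, and put $a=\max(0,p_1-p_1')$ and $r=0.35-p_1'$. Then
\[
  \eta\le r\le\eps/2+\eta+a\le\eps+\eta.
\]
Call a medium state $i$ \emph{good} if $p_i'\ge r/2+\eta$. Any other medium state has lost more than $(\eps/2-a)/2$, while all medium states together have lost at most $\eps/2-a$. So at least $d-1$ are good.

Fewer than $1/\tau$ small states have $p_i'>\tau$, and their original populations sum to at most $\eps/2$. By (\ref{eq_half}), the other small states have a total population of at least $2\eps\ge3r/2$ under $p'$. From them we greedily form $3k$ disjoint \emph{packets}, each with a population in $(r/(2k)-\tau,\,r/(2k)]$. Packets are non-empty because $r/(2k)>\tau$. For a set $A$ of $k$ packets, their union $T_A$ satisfies
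\[
  r/2-\eta<p'(T_A)\le r/2.
\]
Hence $B_{i,A}=\{1,i\}\cup T_A$ is blocking in $v(p')$ for each good $i$.

Suppose that at most $d-2$ admissible families cover all blocking coalitions. For each $A$, one of these families, say $\cF$, contains $B_{i,A}$ and $B_{j,A}$ for two good states $i\ne j$. Color $A$ by $(i,j,\cF)$. There are at most $d^3=k$ colors. By Lov\'asz's theorem, two disjoint sets $A,A'$ have the same color $(i,j,\cF)$. Then $\cF$ contains $B_{i,A}$ and $B_{j,A'}$. But $X=\{1,i,j\}$ has only three members, and $X'=\{1\}\cup T_A\cup T_{A'}$ has at most $D+1$ members and population at most $0.35$. Neither blocks, which contradicts Observation~\ref{obs_trade}. So $\dim v(p')\ge d-1$.
\end{proof}

\begin{proposition}
\label{prop_four_upper}
We have $P_4(\eps)\le1.3/\eps+O(1)$ and $C_4(\eps)\le0.65/\eps+O(1)$.
\end{proposition}

\begin{proof}
Let $\eps\le0.01$ and $p_1\ge\dots\ge p_n$. Call state $i$ \emph{dominant} if $p_i>0.34$. Only states $1$ and $2$ can be dominant. For any $p'\in U_\eps(p)$, write $r_i=0.35-p_i'$. The game $v(p')$ has at most eight heads, and a chain with head $i$ and follower $j$ satisfies $0\le r_i<2p_j'$. A head that is not dominant has $r_i\ge0.005$, and hence fewer than $400$ possible followers. So all but $O(1)$ chains are pairs $(i,j)$ with a dominant head $i$ and a follower $j\ge3$. We call these \emph{main pairs}.

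\smallskip
\emph{The bound on $P_4$.} By Lemma~\ref{lemma_cover}, it suffices to find $p'\in U_\eps(p)$ with at most $1.3/\eps+2$ main pairs. If all dominant states have $p_i>0.35$, then $p'=p$ has none. Assume otherwise.

Let only state $1$ be dominant. If $p_1>0.35-\eps/2$, move $\eps/2$ from the other states to state $1$. Then $r_1<0$, and there is no main pair. If $p_1\le0.35-\eps/2$, move $\eps/2$ in the opposite direction, so that $r_1\ge\eps$. The other states now have a total population of $0.65+r_1$. At most $2(0.65+r_1)/r_1\le1.3/\eps+2$ of them exceed $r_1/2$.

Let both states be dominant, so that $p_2\le0.35$. Take $\eps/2$ from state $2$. If $p_1>0.35-\eps/2$, give it to state $1$; then $r_1<0$ and $r_2\ge\eps/2$. Otherwise give it to state $3$; then $r_1\ge\eps/2$ and $r_2\ge\eps$. In both cases a state $j\ge3$ belongs to a main pair only if $p_j'>\eps/4$, and to two only if $p_j'>\eps/2$. The number of main pairs is therefore at most
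\[
  \frac4\eps\sum_{j\ge3}p_j'\le\frac4\eps\Big(0.32+\frac\eps2\Big)\le\frac{1.3}\eps+2.
\]

\smallskip
\emph{The bound on $C_4$.} Let $\mathcal{A}$ be an $\eps$-robust certificate at $p$. If $p_1>0.35$, put $p'=p$; then state $1$ heads no main pair. Otherwise states $3,\dots,n$ have a total population of at least $0.3$, and we obtain $p'$ by moving $\eps/2$ from them, proportionally, to state $1$. In both cases $p_h-p_h'\le2\eps p_h'$ for all $h$, and states $1$ and $2$ lose nothing.

We cover $\mathcal{A}$ by families admissible for $v(p')$. First take the family of blocking coalitions with more than $0.45n$ members, the families $\cF_K$ for all chains $K$ other than main pairs, and
\[
  \mathcal{H}_i=\Big\{B\ni i:\sum_{h\in B\setminus\{i\}}\min(p_h',r_i/2)>r_i\Big\}
\]
for each dominant $i$ with $r_i>0$. The sum needs at least three terms to exceed $r_i$, so $\mathcal{H}_i$ consists of blocking coalitions. These are $O(1)$ families.

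Let $B\in\mathcal{A}$ be still uncovered. By Lemma~\ref{lemma_cover}, it begins with a main pair $(i,j)$ and lies in $\cF_{\{i,j\}}$. We have $r_i>0$, because $r_i=0$ would give $B\in\cF_{\{i\}}$. Since $B\notin\mathcal{H}_i$ and $p_j'>r_i/2$, the at least two positive terms with $h\in B\setminus\{i,j\}$ sum to at most $r_i/2$. So none of them is capped, and $p'(B\setminus\{i,j\})\le r_i/2<p_j'$. It follows that $p'(B)\le0.35+p_j'$, and that the members of $B$ have lost at most $4\eps p_j'$ in total. If $i=1$, then $B$ has also gained $\eps/2$. Comparison with (\ref{eq_margin}) gives
\[
  (1+4\eps)p_j'>\eps\quad\text{if }i=1,\qquad\qquad(1+4\eps)p_j'>\eps/2\quad\text{if }i=2.
\]
It remains to count the main pairs with this property. If only state $1$ is dominant, their followers exceed both $r_1/2$ and $\eps/(1+4\eps)$ and have a total population of at most $0.65+r_1$. So there are at most $0.65(1+4\eps)/\eps+2$ of them. If both states are dominant, each $j\ge3$ belongs to at most $2(1+4\eps)p_j'/\eps$ such pairs. Since $\sum_{j\ge3}p_j'\le0.32$, there are at most $0.64(1+4\eps)/\eps$ in total.
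\end{proof}

Together with Propositions~\ref{prop_cert_lower} and~\ref{prop_four_lower}, this gives:

\begin{corollary}
\label{cor_four}
For the Lisbon voting rules and $\eps\to0$,
\[
  P_4(\eps)=\frac{1.3}{\eps}+O(1)\qquad\text{and}\qquad C_4(\eps)=\frac{0.65}{\eps}+O(1).
\]
\end{corollary}

\section{Concluding remarks}
\noindent
The blocking minority clause can give the Lisbon rules an arbitrarily large dimension, but only at the price of sensitivity to the census. By Corollary~\ref{cor_four}, a lower bound of $d$ can hold within a radius of at most $(1.3+o(1))/d$ as $d\to\infty$, whatever the number of states. A fixed list of coalitions, such as one produced by the integer program in \cite{KN}, can certify a radius of at most $(0.65+o(1))/d$. Both radii are attained asymptotically.

Our extremal unions have one state with almost 35\% of the population and very many tiny states, and we have not optimized the additive constants. So the two corollaries describe the limits of the rules rather than the present Council. For the data of 2014, the supremum of the radii within which the dimension stays at least $7$ lies between $0.68\%$ \cite{KN} and $5.27\%$ (Example~\ref{ex_eu}). Its exact value is open. We also do not know whether the logarithmic factor in Proposition~\ref{prop_pop_upper} can be removed for all $b$.

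\end{document}
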